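\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ibb}{\mathbb{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Hinfty}{H^{\infty}}
\newcommand{\Hb}{\bar{H}}
\newcommand{\lam}{\lambda_*}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\PX}{\mathbb{P}}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\begin{document}
\title{A Short Proof of Global Convergence\\ for Sobolev Training, and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Global Convergence for Sobolev Training}
\institute{}
\maketitle

\begin{abstract}
A theorem of Cocola and Hand states that gradient flow on a wide, randomly
initialized two-layer relu network fits prescribed values and directional
derivatives at an exponential rate. We give a short proof, with the same rate
and a smaller width, that uses one fixed Gram matrix and Markov's inequality.
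The statement needs a correction. The Sobolev loss jumps when an activation
switches, and we show that the theorem, read literally, is false. We prove it
for every flow that obeys the energy inequality, which the original argument
uses implicitly. In particular it holds with no hypothesis on the trajectory
if neurons are stopped at an arbitrarily small distance from a switch.
\end{abstract}

\section{Introduction}

In some supervised learning problems the derivatives of the target function
are known along with its values. \emph{Sobolev training} \cite{czarnecki}
exploits this by adding to the empirical risk a penalty on the mismatch between
the derivatives of the network and those of the target. Such penalties have been
used to impose invariances \cite{simard}, for distillation and synthetic
gradients \cite{czarnecki}, and for transfer learning \cite{srinivas}.

The resulting optimization problem was studied by Cocola and Hand \cite{CH} for
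overparameterized two-layer relu networks. Their proof of convergence adapts
that of Du, Zhai, P\'oczos and Singh \cite{du} for the standard loss, which is
the simplest earlier argument we know. One shows that a Gram matrix $H(0)$ is
close to its mean, that the loss decays while $H(t)$ is close to $H(0)$, and
finally, by counting switched activations entry by entry, that $H(t)$ does stay
close to $H(0)$. Sharper analyses \cite{oymak,songyang} also contain such a
perturbation step, as does a recent machine-checked proof for smooth
activations \cite{zhu}.

In this paper we remove the perturbation step. The squared norm of the gradient
is a sum of nonnegative terms, one for each neuron, so the neurons that start
near a switch can be left out from the beginning. The others give a Gram matrix
that does not depend on time and is an average of independent matrices. Its mean
and variance are all that we need.

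We do not prove the literal statement of \cite[Theorem 1]{CH}, because it is
false (Proposition~\ref{prop:false}). Losses that involve input derivatives of a
relu network are discontinuous in the weights \cite{etmann}; see also
\cite{rowan} on the failure of automatic differentiation for such losses. The
equation for the residuals in \cite{CH} omits the resulting jumps. Our theorem
covers every trajectory for which that equation is valid. It also covers a
slightly modified flow that always exists and has no jumps.

\section{Main Result}

The training data are $\{x_i,y_i,V_i,h_i\}_{i=1}^n$, where $x_i\in\R^d$ is an
input, $y_i\in\R$ is a target value, and $h_i\in\R^k$ lists target derivatives
along the orthonormal columns $v_{i,1},\dots,v_{i,k}$ of $V_i\in\R^{d\times k}$,
$k\ge1$. The network is
\[
  f(W,x)=\sum_{r=1}^m a_r\,\sigma(w_r^Tx),\qquad \sigma(s)=\max(0,s),
\]
with fixed $a_r=\pm m^{-1/2}$. As in \cite{CH}, derivatives are computed with
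$\sigma'(s)=\Ibb\{s>0\}$ and $\sigma''=0$. The residuals and the loss are
\[
  e_i=y_i-f(W,x_i),\quad S_i=h_i-V_i^T\nabla_xf(W,x_i),\quad
  L=\tfrac12\big(\|e\|_2^2+\|S\|_2^2\big).
\]
Let $N=n(k+1)$, $X_i=[x_i,V_i]$ and
\[
  \Omega(w)=[\sigma'(w^Tx_1)X_1,\dots,\sigma'(w^Tx_n)X_n]\in\R^{d\times N}.
\]
Let $z,\rho\in\R^N$ have blocks $(y_i,h_i)$ and $(e_i,S_i)$ respectively. Since
$\sigma(s)=\sigma'(s)s$,
\begin{equation}\label{eq:rho}
  \rho=z-\sum_{r=1}^m a_r\,\Omega(w_r)^Tw_r,\qquad L=\tfrac12\|\rho\|_2^2,
\end{equation}
and the \emph{gradient flow} $\dot w_r=-\partial L/\partial w_r$ reads
\begin{equation}\label{eq:GF}
  \dot w_r(t)=a_r\,\Omega(w_r(t))\,\rho(t).
\end{equation}
We write $L(t)$ for $L(W(t))$. The assumption on the data is that of \cite{CH}.

\begin{assumption}\label{hyp}
Each $x_i$ is a unit vector. There are $0<\delta_1\le\sqrt2$ and
$0\le\delta_2<1/k$ such that $\|x_i\pm x_j\|_2\ge\delta_1$ for all $i\ne j$, and
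$|v_{i,l}^Tx_i|\le\delta_2$ for all $i,l$.
\end{assumption}
The bound $\delta_1\le\sqrt2$ is automatic when $n\ge2$. Because
$\|X_i^TX_i-I\|_2=\|V_i^Tx_i\|_2\le k\delta_2<1$, we have for every $w$
\begin{equation}\label{eq:norms}
  (1-k\delta_2)I\preceq X_i^TX_i\preceq 2I,\qquad
  \|\Omega(w)\|_2^2\le 2n,\qquad \|\Omega(w)\|_F^2\le N .
\end{equation}

\begin{definition}
Let $\Hinfty=\EX_{w\sim\mathcal N(0,I_d)}[\Omega(w)^T\Omega(w)]$ and
$\lam=\lambda_{\min}(\Hinfty)$.
\end{definition}
This is the matrix of \cite{CH} with its coordinates reordered. Its diagonal
entries equal $1/2$, so $\lam\le1/2$. Appendix~\ref{app:lambda} gives a direct
proof that $\lam$ is positive.

\begin{proposition}\label{prop:lambda}
Under Assumption~\ref{hyp}, $\lam\ge(1-k\delta_2)\,\delta_1/(80n)$.
\end{proposition}

We next say which trajectories are considered. The distance of a neuron from the
nearest switch, and the scale on which we measure it, are
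\[
  \mu(w)=\min_i|w^Tx_i|,\qquad R=\frac{\lam}{16n^2}.
\]

\begin{definition}\label{def:flow}
A \emph{dissipative flow} is a locally absolutely continuous curve $W(t)$,
$t\ge0$, such that
\begin{enumerate}
\item[(a)] for each $r$, equation \eqref{eq:GF} holds at almost every $t$ with
  $\mu(w_r(t))>R$;
\item[(b)] $L(s)-L(t)\ge\int_s^t\|\dot W(u)\|_F^2\,\dd u$ whenever $0\le s\le t$.
\end{enumerate}
\end{definition}
Condition (a) is weaker than \eqref{eq:GF}. Condition (b) is the \emph{energy
inequality}. It is automatic for gradient flows of smooth functions, and is built
into the standard notion of gradient flow for nonsmooth ones \cite{AGS}. The
proof in \cite[Section 3]{CH} integrates the equation
\begin{equation}\label{eq:formal}
  \dot\rho=-H(t)\rho,\qquad H(t)=\frac1m\sum_{r=1}^m\Omega(w_r(t))^T\Omega(w_r(t)).
\end{equation}
Every solution of \eqref{eq:GF} that satisfies \eqref{eq:formal} in integrated
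form is a dissipative flow, since then $L$ is locally absolutely continuous and
$\dot L=-\rho^TH\rho=-\|\dot W\|_F^2$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{hyp} hold, let $\delta\in(0,1)$ and
$\gamma=\|y\|_2+\|h\|_2$, and suppose
\begin{equation}\label{eq:width}
  m\ge\frac{2^{11}\,n^5(\gamma^2+N)}{\lam^4\,\delta}.
\end{equation}
Draw all $w_r(0)\sim\mathcal N(0,I_d)$ and $a_r\sim\mathrm{unif}\{\pm m^{-1/2}\}$
independently. With probability at least $1-\delta$, every dissipative flow
starting at $W(0)$ satisfies, for all $t\ge0$,
\begin{equation}\label{eq:decay}
  \|e(t)\|_2^2+\|S(t)\|_2^2\le\exp(-\lam t)\,\big(\|e(0)\|_2^2+\|S(0)\|_2^2\big).
\end{equation}
In particular $L(t)\to0$ as $t\to\infty$.
\end{theorem}

Since $\gamma^2+N\le3nk\max(1,\gamma)^2$, condition \eqref{eq:width} is implied
by the width of order $n^6k^4\gamma^2/(\lam^4\delta^3)$ required in
\cite{CH}.\footnote{There $\gamma$ has to be read as $\max(1,\gamma)$, the
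quantity that appears in \cite[Section 3.2]{CH}. Otherwise $n=1$ and small
nonzero targets would allow a single neuron, which with probability $1/2$ is
inactive and never moves.}

Dissipative flows exist from every initialization. Fix any
$\varepsilon\in(0,R]$, however small. The \emph{stopped flow} follows
\eqref{eq:GF}, except that each neuron is frozen from the first time at which
$\mu(w_r)\le\varepsilon$.

\begin{corollary}\label{cor:stopped}
The stopped flow exists for all $t\ge0$, is unique, and is dissipative. In the
setting of Theorem~\ref{thm:main} it therefore satisfies \eqref{eq:decay} with
probability at least $1-\delta$, simultaneously for all $\varepsilon\in(0,R]$.
\end{corollary}
\begin{proof}
No activation ever switches, so along the flow $L$ is one fixed quadratic
function of $W$. There are at most $m$ freezing times, and between them the
moving neurons solve an affine differential equation with constant coefficients.
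This gives existence and uniqueness. The chain rule gives
$\dot L=-\|\dot W\|_F^2$, hence (b). Frozen neurons have $\mu\le R$, hence (a).
\qed
\end{proof}

The theorem fails if dissipative flows are replaced by arbitrary solutions of
\eqref{eq:GF}. The following example is worked out in Appendix~\ref{app:false}.

\begin{proposition}\label{prop:false}
Let $n=k=1$, $d=2$, $x_1=(1,0)^T$, $V_1=(0,1)^T$ and $y_1=h_1=300$. For every
width $m$, with probability at least $1/200$ over the initialization, the
solution of \eqref{eq:GF} has $L(t)>L(0)$ for some $t>0$.
\end{proposition}
These data satisfy Assumption~\ref{hyp}. So for $\delta<1/200$ no width makes the
literal statement of \cite[Theorem 1]{CH} true.

\subsection{Consequences for a network with bias}

Let $\alpha=1/(2k)$ and $\beta=\sqrt{1-\alpha^2}$, and consider, as in \cite{CH},
the network $g(x)=\sum_ra_r\sigma(\alpha w_r^Tx+\beta b_r)$ with independent
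$b_r(0)\sim\mathcal N(0,1)$ and residuals $e_i=y_i-g(x_i)$,
$S_i=(h_i-V_i^T\nabla_xg(x_i))/\alpha$. This is the previous problem with weights
$(w_r,b_r)\in\R^{d+1}$, inputs $(\alpha x_i,\beta)$, directions $(v_{i,l},0)$ and
targets $y_i$, $h_i/\alpha$.

Suppose only that the $x_i$ are unit vectors at mutual distance at least
$\hat\delta_1\in(0,2]$. The new inputs have differences of norm at least
$\alpha\hat\delta_1$ and sums of norm at least $2\beta>\alpha\hat\delta_1$. Thus
Assumption~\ref{hyp} holds with $\delta_1=\alpha\hat\delta_1$ and
$\delta_2=\alpha$. Theorem~\ref{thm:main} and Corollary~\ref{cor:stopped} apply,
with $\gamma=\|y\|_2+\|h/\alpha\|_2$ and $\lam\ge\alpha\hat\delta_1/(160n)$.

\subsection{Discussion}

Several ingredients of the proof are known. That most activations never switch
was observed by Li and Liang \cite{liliang}. Sorting the neurons by the size of
$|w_r(0)^Tx_i|$, the second moment of the initial residual, and the exit time
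argument are from \cite{du}. Bounding a gradient or a Gram matrix from below by
the contribution of part of the network is also an established device
\cite{allenzhu,zougu,razborov}. The simplification here comes from discarding the
neurons near a switch \emph{before} taking expectations. One variance computation
then replaces both the concentration of $H(0)$ and the estimate of $H(t)-H(0)$,
that is, \cite[Lemmas 3.1 and 3.2]{du} or \cite[Lemma 2 and Section 3.2]{CH}. The
discarded neurons need not even follow \eqref{eq:GF}, which is why the stopped
flow requires no separate analysis.

Proposition~\ref{prop:lambda} is obtained in \cite{CH}, with $100n^2$ in place of
$80n$, from an eigenvalue bound of \cite{oymak} and a theorem on block Hadamard
products. We instead apply a reflection inside the disjoint ``gradient regions''
of Zou and Gu \cite{zougu}. We do not claim that the bound is sharp; see
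\cite{karhadkar} for other estimates of this kind.

Condition (b) is a real restriction on solutions of \eqref{eq:GF}, because it
excludes upward jumps of the loss. We do not know whether the loss still tends to
zero along trajectories that have such jumps. One may also treat $\sigma''=0$ as
a formal rule and \emph{define} $\rho(t)$ by \eqref{eq:formal}. Our proof gives
\eqref{eq:decay} for all solutions under that reading too, since it uses the
formula for $\rho$ in \eqref{eq:rho} only at $t=0$.

\section{Proof of Theorem \ref{thm:main}}

By Proposition~\ref{prop:lambda}, $\lam$ and $R$ are positive. We keep only the
neurons that start far from every switch, and form their Gram matrix:
\[
  G=\{r:\mu(w_r(0))>2R\},\qquad
  \Hb=\frac1m\sum_{r\in G}\Omega(w_r(0))^T\Omega(w_r(0)).
\]

\subsection{Analysis at initialization}

\begin{lemma}\label{lem:init}
With probability at least $1-\delta$,
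\[
  \Hb\succeq\frac{\lam}{2}I\qquad\text{and}\qquad
  \|\rho(0)\|_2^2<\frac{m\lam^2R^2}{8n}.
\]
\end{lemma}
\begin{proof}
Let $w\sim\mathcal N(0,I_d)$. The matrix $\Hb$ is the average of $m$ independent
copies of $M=\Ibb\{\mu(w)>2R\}\,\Omega(w)^T\Omega(w)$. Each $w^Tx_i$ has density
at most $1/2$, so $\PX[\mu(w)\le2R]\le2nR$. By \eqref{eq:norms},
\[
  \EX\Hb\succeq\Hinfty-2n\cdot2nR\,I\succeq\frac{3\lam}{4}I,\qquad
  \EX\|\Hb-\EX\Hb\|_F^2\le\frac{\EX\|M\|_F^2}{m}\le\frac{2nN}{m}.
\]
In particular the first claim holds unless $\|\Hb-\EX\Hb\|_F>\lam/4$. The $a_r$
are independent and centered, so \eqref{eq:rho} and the symmetry $w\mapsto-w$ give
\[
  \EX\|\rho(0)\|_2^2=\|z\|_2^2+\EX\|\Omega(w)^Tw\|_2^2
  =\|z\|_2^2+\frac N2\le\gamma^2+\frac N2 .
\]
By Markov's inequality, $\lam\le1$ and \eqref{eq:width}, the probability that
either claim fails is at most
\[
  \frac{32\,nN}{m\lam^2}+\frac{2^{11}n^5(\gamma^2+N/2)}{m\lam^4}
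  \le\frac{2^{11}n^5(\gamma^2+N)}{m\lam^4}\le\delta .
\]
\qed
\end{proof}

\subsection{Proof of Global Convergence}

Assume the conclusions of Lemma~\ref{lem:init} and let $W(t)$ be a dissipative
flow. Let $\tau\in(0,\infty]$ be the first time at which
$\|w_r(t)-w_r(0)\|_2=R$ for some $r\in G$. For $t<\tau$ and $r\in G$, each
$w_r(t)^Tx_i$ keeps its initial sign and exceeds $R$ in absolute value. So by (a),
for almost every $t<\tau$ we have $\dot w_r=a_r\Omega(w_r(0))\rho$ for all
$r\in G$, and
\[
  \|\dot W\|_F^2\ge\sum_{r\in G}\|\dot w_r\|_2^2=\rho^T\Hb\rho\ge\lam L .
\]
By (b), $L$ is nonincreasing and $L(s)-L(t)\ge\lam(t-s)L(t)$ for $s\le t<\tau$.
Apply this on $j$ equal subintervals of $[0,t]$ to get
$L(t)\le(1+\lam t/j)^{-j}L(0)$, and let $j\to\infty$. This proves
\eqref{eq:decay} for $t<\tau$.

If $\tau$ were finite, then by \eqref{eq:norms}, \eqref{eq:decay} and
Lemma~\ref{lem:init} every $r\in G$ would satisfy
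\[
  \|w_r(\tau)-w_r(0)\|_2\le\sqrt{\frac{2n}{m}}\int_0^\tau\|\rho(t)\|_2\,\dd t
  \le\sqrt{\frac{2n}{m}}\;\frac{2\|\rho(0)\|_2}{\lam}<R,
\]
which is impossible by the definition of $\tau$. Hence \eqref{eq:decay} holds for
all $t\ge0$. \qed

\appendix

\section{Proof of Proposition \ref{prop:lambda}}\label{app:lambda}

Let $\eta=\delta_1/(5n)<0.3$. For a fixed $i$, split $w\sim\mathcal N(0,I_d)$
into independent parts as $w=\xi x_i+w^\perp$, where $\xi=w^Tx_i$, and set
\[
  A_i=\big\{w:\ |\xi|\le\eta\ \text{ and }\ |x_j^Tw^\perp|>2\eta
  \text{ for all }j\ne i\big\}.
\]
On $A_i$ we have $|w^Tx_i|\le\eta<|w^Tx_j|$ for $j\ne i$, so $A_1,\dots,A_n$ are
disjoint. The variance of $x_j^Tw^\perp$ is
$1-(x_i^Tx_j)^2\ge1-|x_i^Tx_j|\ge\delta_1^2/2$. Therefore
$\PX[|x_j^Tw^\perp|\le2\eta]\le4\eta/(\sqrt\pi\,\delta_1)\le1/(2n)$. Also
$\PX[|\xi|\le\eta]\ge\eta/2$, and so $\PX[A_i]\ge\eta/4$.

The reflection $w\mapsto w'=-\xi x_i+w^\perp$ preserves $A_i$ and the Gaussian
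measure. For almost every $w\in A_i$ it switches the $i$-th activation and no
other. So if $u\in\R^N$ has blocks $u_1,\dots,u_n$, then for such $w$
\[
  \|X_iu_i\|_2^2=\|\Omega(w)u-\Omega(w')u\|_2^2
  \le2\|\Omega(w)u\|_2^2+2\|\Omega(w')u\|_2^2 .
\]
Integrating over $A_i$, summing over $i$ and using \eqref{eq:norms} gives
\[
  \frac\eta4(1-k\delta_2)\|u\|_2^2
  \le4\sum_{i=1}^n\EX\big[\Ibb\{w\in A_i\}\,\|\Omega(w)u\|_2^2\big]
  \le4\,u^T\Hinfty u .
\]
Since $\eta/16=\delta_1/(80n)$, this is the claim. \qed

\section{Proof of Proposition \ref{prop:false}}\label{app:false}

Write $w_r=(p_r,q_r)$ and $\rho(0)=(e_0,S_0)$. Here
$\Omega(w_r)=\Ibb\{p_r>0\}I_2$, so $\rho=z-\sum_{r:\,p_r>0}a_rw_r$. Almost surely
the $p_r(0)$ are distinct and nonzero. Among the neurons with $a_r<0<p_r(0)$, let
$j$ be the one with the smallest $p_r(0)$. Consider the event that $j$ exists and
\begin{equation}\label{eq:event}
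  p_j(0)\le\frac1{3m},\qquad q_j(0)\le-1,\qquad e_0,S_0\in[200,400].
\end{equation}
The standard Gaussian density exceeds $3/8$ on $[0,1/3]$, so each neuron has
$a_r<0<p_r(0)\le1/(3m)$ with probability at least $1/(16m)$. The first condition
thus has probability at least $1-\exp(-1/16)>0.06$. The $q_r(0)$ are independent
of all the $a_r$ and $p_r(0)$, so the second has conditional probability greater
than $0.15$. The third fails with probability at most $10^{-4}$, because
$\EX\|\rho(0)-z\|_2^2=1$. Hence \eqref{eq:event} has probability at least
$0.009-0.0001>1/200$. Assume that it holds.

Let $\nu\in(0,1]$ be the fraction of neurons with $p_r(0)>0$. Until some $p_r$
vanishes, the solution of \eqref{eq:GF} is unique, the inactive neurons are at
rest, and $\dot\rho=-\nu\rho$. With $\theta=(1-\exp(-\nu t))/\nu$, the residual
and the active neurons are
\[
  \rho(t)=(1-\nu\theta)\rho(0),\qquad w_r(t)=w_r(0)+a_r\theta\rho(0).
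\]
Since $e_0>0$, the first $p_r$ to vanish is $p_j$. This happens when
\[
  \theta=\theta_*:=\frac{\sqrt m\,p_j(0)}{e_0}\le\frac1{3\sqrt m\,e_0}<\frac1\nu,
\]
hence at a finite time $t_*$. Since $a_jS_0<0$, we have
$q_j(t_*)\le q_j(0)\le-1$. At time $t_*$ neuron $j$ leaves the sum that defines
$\rho$, so
\[
  \rho(t_*)=(1-\nu\theta_*)\rho(0)+\big(0,\,|q_j(t_*)|/\sqrt m\,\big).
\]
Consequently
\[
  \rho(0)^T\big(\rho(t_*)-\rho(0)\big)
  \ge\frac{S_0}{\sqrt m}-\theta_*\|\rho(0)\|_2^2
  \ge\frac{3e_0S_0-e_0^2-S_0^2}{3\sqrt m\,e_0}>0,
\]
where the last step uses $1/2\le S_0/e_0\le2$. By the Cauchy--Schwarz inequality,
$\|\rho(t_*)\|_2>\|\rho(0)\|_2$, that is, $L(t_*)>L(0)$. The solution continues
past $t_*$ with neuron $j$ at rest, so the inequality persists on an interval of
time. \qed

\end{document}
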